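```latex
\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newcommand{\bJ}{\boldsymbol{J}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}

\title{A short derivation of the zero-temperature dynamics of the spherical
model with Gaussian non-reciprocal interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the formulas of Stariolo and Metz for the
zero-temperature correlation and response of the spherical model with couplings
from the real Gaussian elliptic ensemble. In an orthonormal basis generated by
the initial state, the dynamics of a large system reduces to hopping on a
half-line, with amplitude $1$ to the right and $\eta$ to the left, where $\eta$
is the symmetry parameter. One generating function solves this chain and gives
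both observables, with no information on the eigenvalues or eigenvectors of the
couplings. The proof covers all $\eta\in[-1,1]$ and all initial conditions
independent of the couplings, and it establishes self-averaging on bounded time
intervals. From the limiting functions we then derive the relaxation laws at
large waiting times: exponential decay for $|\eta|<1$, oscillations for $\eta<0$,
and power laws at $\eta=\pm1$. For $|\eta|<1$, the plateau of the correlation
lasts for a time of the order of the square root of the waiting time.
\end{abstract}

\tableofcontents

\section{Introduction}

Models of neural networks and ecosystems often consist of many variables coupled
through a random matrix that is not symmetric. The spherical model is among the
simplest systems of this kind, since its only nonlinearity is a constraint on the
length of the state vector. With symmetric couplings it ages, and its two-time
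observables decay as power laws~\cite{CD}. Crisanti and Sompolinsky~\cite{CS}
introduced a parameter $\eta$ that measures the correlation between $J_{ij}$ and
$J_{ji}$, and found that asymmetry removes the spin-glass phase at positive
temperature. Garc\'es and Levis~\cite{GL} have recently revisited that problem
with dynamical mean-field theory.

Stariolo and Metz~\cite{SM} obtained the correlation and response at zero
temperature for every $\eta$, in the limit of a large number $N$ of spins. They
found a breakdown of time-translation invariance, exponential relaxation for
$|\eta|<1$, and oscillations for $\eta<0$. Their derivation expands the state in
left and right eigenvectors and assumes self-averaging. It then uses the elliptic
law~\cite{Sommers}, the eigenvector correlator that Chalker and Mehlig computed
diagrammatically for complex matrices~\cite{CM}, and the evaluation by Mart\'i,
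Brunel and Ostojic~\cite{MBO} of a singular integral of this correlator over two
copies of the ellipse.

Two other routes to the random-matrix part of the calculation are closely
related to the present work. Erd\H{o}s, Kr\"uger and Renfrew~\cite{EKR} proved a
contour-integral formula for the limit of $N^{-1}\Tr f(\bJ)g(\bJ^*)$ when
$|\eta|<1$. Their theorem applies far beyond Gaussian matrices, and rests on
Hermitization, local laws and the stability of a matrix Dyson equation. The series
in Eq.~\eqref{series} below appears at equal times in their Theorem~2.1.
Dessertaine~\cite{Des} computed the limiting averaged mixed moments of complex
Gaussian elliptic matrices by counting non-crossing pairings. His formula gives
the Taylor coefficients of the same series.

Here we prove the formulas of~\cite{SM}, including self-averaging, by a change of
basis. We orthonormalize the vectors obtained by applying the interaction matrix
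repeatedly to the initial state. A short induction shows that, in this basis, each
fixed column of the matrix has only two entries that survive as $N\to\infty$,
namely $1$ below the diagonal and $\eta$ above it. The resulting equations are
solved by the Laurent coefficients of $(w-\eta/w)e^{t(w+\eta/w)}$. As the basis
is orthonormal, the correlation is a scalar product of these coefficients, and the
first coefficient gives the response. The argument needs no spectral theory and
no enumeration of diagrams, and it treats all $\eta\in[-1,1]$ together.

The change of basis is classical. It is Arnoldi's reduction to Hessenberg
form~\cite{Arnoldi}. For symmetric Gaussian matrices it gives the tridiagonal
model of Trotter~\cite{Trotter} and of Dumitriu and Edelman~\cite{DE}, and Chen,
Greenbaum and Trogdon~\cite{CGT} used it for complex Ginibre matrices to study an
iterative linear solver. The limiting chain is the Hatano--Nelson
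chain~\cite{HN} without disorder, and such sums of shift operators are familiar in
free probability~\cite{NS}. Our contribution is to apply this reduction to
elliptic couplings and to show that it yields the whole solution of the model.

Section~\ref{model} fixes the notation. Section~\ref{solution} states and proves
the exact solution. Section~\ref{results} deduces the long-time behaviour, with
$N\to\infty$ taken first, and section~\ref{summary} compares it with the
statements of~\cite{SM}. The Appendix contains a few routine bounds.

\section{The spherical model with non-reciprocal couplings}
\label{model}

The state is a column vector $S(t)\in\mathbb{R}^N$, with $N\ge2$, that obeys
\begin{equation}
\dot S(t)=\bJ^{T}S(t)-z(t)S(t)+h(t),\qquad |S(t)|^2=N .
\label{dyn}
\end{equation}
Here $h$ is an external field and the scalar $z$ enforces the constraint. The
diagonal of $\bJ$ vanishes. The pairs $(J_{ij},J_{ji})$ with $i<j$ are independent
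centred real Gaussian vectors, with
\begin{equation}
\E J_{ij}^2=\E J_{ji}^2=\frac1N,\qquad \E J_{ij}J_{ji}=\frac{\eta}{N},
\qquad -1\le\eta\le1 .
\end{equation}
The observables are the correlation and the response at zero field,
\begin{equation}
C_N(t,s)=\frac1N\,S(t)\cdot S(s),\qquad
G_N(t,s)=\frac1N\sum_{i=1}^N\frac{\delta S_i(t)}{\delta h_i(s)}\bigg|_{h=0}.
\end{equation}
Throughout, $s$ is the waiting time (called $t_w$ in~\cite{SM}) and
$\tau=t-s\ge0$ is the elapsed time. The response at $\tau=0$ means its limit as
$\tau\downarrow0$. We write $\|\cdot\|$ for the operator norm and
$\|X\|_p=(\E|X|^p)^{1/p}$ for $1\le p<\infty$. The Bessel and modified Bessel
functions are $J_k$ and $I_k$, and $I_k(ix)=i^kJ_k(x)$. For $\eta<0$ we set
$\sqrt\eta=i\sqrt{|\eta|}$. Removable singularities are filled in by continuity.

\section{Exact solution of the dynamics}
\label{solution}

The following statement contains Eqs.~(30)--(34) of~\cite{SM}, where $S(0)$ is
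taken to be uniform on the sphere.

\begin{theorem}
Fix $\eta\in[-1,1]$ and $T<\infty$. Let $S(0)$ be any point of the sphere,
deterministic or random, that is independent of $\bJ$. As $N\to\infty$, the
supremum of $|C_N-C|+|G_N-G|$ over $0\le s\le t\le T$ tends to zero almost surely
and in every $L^p$ with $p<\infty$, where
\begin{equation}
C(t,s)=\frac{W(t,s)}{\sqrt{W(t,t)W(s,s)}},\qquad
G(t,s)=\sqrt{\frac{W(s,s)}{W(t,t)}}\;
\frac{I_1(2\sqrt\eta\,\tau)}{\sqrt\eta\,\tau},
\label{CG}
\end{equation}
and
\begin{equation}
W(t,s)=\sum_{k\ge1}a_k(t)a_k(s),\qquad
a_k(t)=\frac{k\,I_k(2\sqrt\eta\,t)}{(\sqrt\eta)^{k}\,t}.
\label{series}
\end{equation}
Equivalently, with $\psi=2\sqrt{\eta\tau^2+(1+\eta)^2ts}$,
\begin{align}
W(t,s)&=(1+\eta^2)I_0(\psi)
-2\eta\left[1+\frac{2(1-\eta)^2\tau^2}{\psi^2}\right]I_2(\psi)-R(t,s),
\label{closed}\\
R(t,s)&=\frac1{ts}\sum_{k\ge1}\eta^kk^2I_k(2\sqrt\eta\,t)I_k(2\sqrt\eta\,s).
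\label{R}
\end{align}
\end{theorem}

\subsection{Correlation and response at finite \texorpdfstringfallback}
\label{finite}

In this subsection $\bJ$ may be any real matrix. Put
\begin{equation}
u=S(0)/\sqrt N,\qquad x(t)=e^{t\bJ^T}u,\qquad W_N(t,s)=x(t)\cdot x(s).
\end{equation}
Eliminating $z$ turns Eq.~\eqref{dyn} into $\dot S=P(t)(\bJ^TS+h)$, where $P(t)$
is the orthogonal projection onto $S(t)^\perp$. At zero field, the flow over a
time $\tau$ is $S\mapsto\sqrt N\,e^{\tau\bJ^T}S/|e^{\tau\bJ^T}S|$. Hence
$S(t)=\sqrt N\,x(t)/|x(t)|$ and
\begin{equation}
C_N(t,s)=\frac{W_N(t,s)}{\sqrt{W_N(t,t)W_N(s,s)}} .
\label{CN}
\end{equation}
The differential of this flow at $S(s)$ is
\[
L=\frac{|x(s)|}{|x(t)|}\,P(t)\,e^{\tau\bJ^T}.
\]
The field enters the equation through $P(s)h(s)$, so the response matrix is
$LP(s)$. This equals $L$, because $LS(s)=0$. Taking the trace gives
\begin{equation}
G_N(t,s)=\sqrt{\frac{W_N(s,s)}{W_N(t,t)}}
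\left[\frac1N\Tr e^{\tau\bJ}-\frac1N\frac{W_N(t,t+\tau)}{W_N(t,t)}\right].
\label{GN}
\end{equation}
These are the finite-size formulas (17) and (18) of~\cite{SM}, whose $W_N$ is
ours divided by $N$. We also note that $|C_N|\le1$ and
$|G_N|\le\|L\|\le e^{2\tau\|\bJ\|}$.

\subsection{Correlation and response in the limit of large systems}
\label{limit}

We first take $u$ to be deterministic. In this subsection $K$ denotes constants
that depend only on $T$ and $p$, and $\epsilon_N=\sqrt{(\log N)/N}$.

\paragraph{The basis.}
Let $D$ be a diagonal matrix, independent of $\bJ$, with independent centred
Gaussian entries of variance $(1+\eta)/N$. Then $A=\bJ^T+D$ has covariance
\begin{equation}
\E A_{ij}A_{kl}=(\delta_{ik}\delta_{jl}+\eta\,\delta_{il}\delta_{jk})/N,
\label{cov}
\end{equation}
which has the same form in every fixed orthonormal basis.

Consider a centred Gaussian matrix $A$ with covariance \eqref{cov} and of any size
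$n$, and a fixed unit vector $u\in\mathbb{R}^n$. We claim that there is an
orthonormal basis $v_1=u,v_2,\dots,v_n$, determined by $A$ and $u$, such that
\begin{equation}
Av_k=b_kv_{k+1}+\eta\,b_{k-1}v_{k-1}+\sum_{j=1}^k\xi_{jk}v_j,
\qquad 1\le k\le n .
\label{hess}
\end{equation}
Here $Nb_k^2$ has the law $\chi^2_{n-k}$ for $1\le k<n$, and each $\xi_{jk}$ is a
centred Gaussian of variance at most $2/N$. By convention $v_k=0$ for $k=0$ and
for $k>n$, and $b_0=b_n=1$.

The proof is by induction on $n$, the case $n=1$ being immediate. In a fixed
orthonormal basis whose first vector is $u$, write
\[
A=\begin{pmatrix}\xi_{11}&(\eta c+d)^T\\ c&A'\end{pmatrix}.
\]
By Eq.~\eqref{cov}, the blocks $\xi_{11},c,d,A'$ are uncorrelated, hence
independent. The vectors $c$ and $d$ have independent entries of variances $1/N$
and $(1-\eta^2)/N$, and $A'$ again has covariance \eqref{cov}. Set $b_1=|c|$.
Conditionally on $c$, apply the induction hypothesis to $A'$ and $c/|c|$. This
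gives a basis $v_2=c/|c|,v_3,\dots,v_n$ of $u^\perp$, and
\[
Av_1=b_1v_2+\xi_{11}v_1,\qquad
Av_k=A'v_k+(\eta\,b_1\delta_{k2}+d\cdot v_k)\,v_1\quad(k\ge2).
\]
The unit vector $v_k$ depends only on $c$ and $A'$, so $\xi_{1k}=d\cdot v_k$ is
Gaussian with variance $(1-\eta^2)/N$. This proves the claim. The basis is the
Gram--Schmidt orthonormalization of $u,Au,A^2u,\dots$

Now take $n=N$. For fixed $k$, the number $b_k$ is close to $1$, while $\xi_{jk}$
and $D$ are small. More precisely,
\begin{equation}
\bJ^Tv_k=v_{k+1}+\eta\,v_{k-1}+r_k,\qquad \|r_k\|_p\le Kk\epsilon_N
\qquad(k\ge1).
\label{shift}
\end{equation}
Indeed, for $k\le N$ we have
$|r_k|\le|b_k-1|+|b_{k-1}-1|+\sum_{j\le k}|\xi_{jk}|+\|D\|$, and the standard
Gaussian bounds \eqref{gauss} of the Appendix apply. For $k>N$ we have $|r_k|\le1$.

\paragraph{The chain.}
Without $r_k$, Eq.~\eqref{shift} describes hopping on the half-line $k\ge1$. To
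solve this problem, define real coefficients $a_k(t)$, for $k\in\mathbb{Z}$, by
\begin{equation}
F_t(w)=\Big(w-\frac\eta w\Big)e^{t(w+\eta/w)}=\sum_{k\in\mathbb{Z}}a_k(t)w^k .
\label{gen}
\end{equation}
We have $\partial_tF_t=(w+\eta/w)F_t$ and, for $\eta\neq0$,
$F_t(\eta/w)=-F_t(w)$. Therefore, for $k\ge1$,
\begin{equation}
\dot a_k=a_{k-1}+\eta\,a_{k+1},\qquad a_k(0)=\delta_{k1},\qquad
a_0=0,\qquad a_{-k}=-\eta^ka_k .
\label{chain}
\end{equation}
The last two relations are evident when $\eta=0$. Since
$tF_t=w\,\partial_we^{t(w+\eta/w)}$, the expansion
$e^{x(\zeta+1/\zeta)/2}=\sum_kI_k(x)\zeta^k$ shows that these $a_k$ are the
functions in Eq.~\eqref{series}. Cauchy's estimate on $|w|=2$ gives
$|a_k(t)|\le K2^{-k}$ for $k\ge1$ and $0\le t\le T$. We take Eq.~\eqref{series} as
the definition of $W$. This function is continuous. Moreover $W(t,t)>0$, since
otherwise Eq.~\eqref{chain} would make $F_t$ vanish identically.

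\paragraph{Convergence.}
Let $y(t)=\sum_{k\ge1}a_k(t)v_k$. By Eqs.~\eqref{shift} and \eqref{chain}, $y(0)=u$
and
\[
\dot y=\sum_{k\ge1}a_k\,(v_{k+1}+\eta\,v_{k-1})=\bJ^Ty-\sum_{k\ge1}a_kr_k .
\]
Comparing this with $\dot x=\bJ^Tx$, we get
\begin{equation}
x(t)-y(t)=\int_0^te^{(t-t')\bJ^T}\sum_{k\ge1}a_k(t')\,r_k\,dt' .
\end{equation}
By orthonormality, $y(t)\cdot y(s)=\sum_{k=1}^Na_k(t)a_k(s)$. On $[0,T]$ we also
have $|x|\le e^{T\|\bJ\|}$ and $|y|\le K$. It follows that
\[
\sup_{[0,T]^2}|W_N-W|\le Ke^{2T\|\bJ\|}\sum_{k\ge1}2^{-k}|r_k|+K4^{-N}.
\]
Every moment of $e^{\|\bJ\|}$ is bounded uniformly in $N$, by Eq.~\eqref{gauss}.
The Cauchy--Schwarz inequality and Eq.~\eqref{shift} thus give
\begin{equation}
\Big\|\sup_{[0,T]^2}|W_N-W|\Big\|_p\le K\epsilon_N .
\label{Wconv}
\end{equation}

The constant does not depend on $u$, and this has two consequences. First, by
conditioning, Eq.~\eqref{Wconv} holds for any random $u$ independent of $\bJ$.
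Second, it determines the trace in Eq.~\eqref{GN}. When $u$ is the $i$th
coordinate vector, $W_N(\tau,0)=(e^{\tau\bJ})_{ii}$, while $W(\tau,0)=a_1(\tau)$.
Averaging over $i$ yields
\begin{equation}
\Big\|\sup_{0\le\tau\le T}\big|N^{-1}\Tr e^{\tau\bJ}-a_1(\tau)\big|\Big\|_p
\le K\epsilon_N .
\label{trconv}
\end{equation}
As $\sum_N\epsilon_N^4<\infty$, the suprema in Eqs.~\eqref{Wconv} and
\eqref{trconv} tend to zero almost surely. We use this with $2T$ in place of $T$
in Eqs.~\eqref{CN} and \eqref{GN}. Since $W(t,t)$ is bounded away from zero on
$[0,T]$, we obtain almost sure uniform convergence to Eq.~\eqref{CG}. The bounds
$|C_N|\le1$ and $|G_N|\le e^{2T\|\bJ\|}$ give uniform integrability of every
power, and hence convergence in $L^p$.

\paragraph{The closed form.}
Let $\mu=t+\eta s$ and $\nu=s+\eta t$, so that $\psi^2=4\mu\nu$ and
$\mu-\nu=(1-\eta)\tau$. We compare the constant terms on the two sides of
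\begin{equation}
F_t(w)F_s(1/w)=(1+\eta^2-\eta w^2-\eta w^{-2})\,e^{\mu w+\nu/w}.
\end{equation}
On the left, the constant term is
\[
\sum_{k\in\mathbb{Z}}a_k(t)a_k(s)=\sum_{k\ge1}(1+\eta^{2k})a_k(t)a_k(s)=W+R .
\]
On the right, the coefficients of $w^0$, $w^2$ and $w^{-2}$ in the exponential are
$I_0(\psi)$, $4\mu^2I_2(\psi)/\psi^2$ and $4\nu^2I_2(\psi)/\psi^2$. Since
$\mu^2+\nu^2=\psi^2/2+(1-\eta)^2\tau^2$, we arrive at Eq.~\eqref{closed}. (This is
the usual generating-function argument for Graf's addition
theorem~\cite{Watson}.) The theorem is proved. \qed

\section{Long-time results}
\label{results}

We now study the limiting functions \eqref{CG}. The recurrence
$I_0(\psi)=I_2(\psi)+2I_1(\psi)/\psi$ puts Eq.~\eqref{closed} in the form
\begin{equation}
W+R=4(1-\eta^2)^2\,ts\,\frac{I_2(\psi)}{\psi^2}
+2(1+\eta^2)\frac{I_1(\psi)}{\psi}.
\label{short}
\end{equation}
For $\eta=\pm1$ we have $R=W$, so $W=2I_1(\psi)/\psi$. For $|\eta|<1$ the first
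term on the right dominates, and a single estimate covers both signs of $\eta$.

Fix $|\eta|<1$ and let $s\ge1$. We always have $\mu\ge(1-|\eta|)t$. If $\eta\ge0$,
then $\nu\ge s$ and $\psi$ is positive. If $\eta<0$, then
\begin{equation}
\nu=|\eta|(\tau_*-\tau),\qquad \tau_*=\frac{1-|\eta|}{|\eta|}\,s,
\end{equation}
so $\psi$ is positive for $\tau<\tau_*$ and imaginary for $\tau>\tau_*$. In this
case we assume that $|\tau-\tau_*|\ge\kappa\tau_*$ for a fixed $\kappa\in(0,1)$.
In this section constants depend only on $\eta$ and $\kappa$. For both signs of
$\eta$ we then have $s/K\le|\psi|\le4t$.

We use the classical expansions~\cite{Watson}, for fixed $k$ and $x\to+\infty$,
\begin{equation}
I_k(x)=\frac{e^x}{\sqrt{2\pi x}}\big[1+O(x^{-1})\big],\qquad
J_k(x)=\sqrt{\frac2{\pi x}}
\Big[\cos\Big(x-\frac{k\pi}2-\frac\pi4\Big)+O(x^{-1})\Big].
\label{hankel}
\end{equation}
The $I_2$ term in Eq.~\eqref{short} has amplitude of order
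$ts|\psi|^{-5/2}e^{\re\psi}$. The $I_1$ term is $O(|\psi|^{-3/2}e^{\re\psi})$, and
$R=O((ts)^{-3/2}e^{\re\psi})$ by the Appendix. Relative to that amplitude both
are $O(1/s)$, because $|\psi|/(ts)\le4/s$. Hence
\begin{equation}
W(t,s)=\frac{4(1-\eta^2)^2\,ts}{\sqrt{2\pi}\,|\psi|^{5/2}}
\Big[\Omega+O\Big(\frac{e^{\re\psi}}{s}\Big)\Big],\qquad
\Omega=\begin{cases}e^\psi,&\psi^2>0,\\
2\cos(|\psi|-5\pi/4),&\psi^2<0.\end{cases}
\end{equation}
At equal times $\psi=2(1+\eta)t$. Substitution in Eq.~\eqref{CG} gives, uniformly
in $s\ge1$ and in the allowed $\tau$,
\begin{align}
C(t,s)&=\left[\frac{2(1+\eta)\sqrt{ts}}{|\psi|}\right]^{5/2}e^{-(1+\eta)(t+s)}
\Big[\Omega+O\Big(\frac{e^{\re\psi}}{s}\Big)\Big],
\label{Cas}\\
G(t,s)&=\Big(\frac ts\Big)^{1/4}e^{-(1+\eta)\tau}\,
\frac{I_1(2\sqrt\eta\,\tau)}{\sqrt\eta\,\tau}\,\big[1+O(1/s)\big].
\label{Gas}
\end{align}
Equation~\eqref{Gas} uses $W$ only at equal times, so it holds for all $\tau\ge0$.
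Below, $\simeq$ means equality up to a factor $1+o(1)$.

Consider first $s\to\infty$ with $\tau/s\to0$. By Eq.~\eqref{Gas}, the response
becomes a function of $\tau$ alone. In Eq.~\eqref{Cas} the algebraic prefactor
tends to one, and the identity $\psi^2=(1+\eta)^2(t+s)^2-(1-\eta)^2\tau^2$ gives
\begin{equation}
C(s+\tau,s)\simeq
\exp\left[-\frac{(1-\eta)^2}{4(1+\eta)}\,\frac{\tau^2}{s}\,\big(1+o(1)\big)\right].
\label{plateau}
\end{equation}
The correlation thus has a plateau at $1$, which it leaves when $\tau$ is of order
$\sqrt s$. On the other hand, Eq.~\eqref{Cas} shows that $C\to0$ as
$\tau\to\infty$ for every fixed $s\ge1$. No function of $\tau$ alone can therefore
approximate $C$ uniformly as $s\to\infty$. In this sense time-translation
invariance is broken for all $|\eta|<1$.

\subsection{Regime $0\le\eta\le1$}

Here $a_1>0$ and $a_k\ge0$ for $k\ge1$, so $C$ and $G$ are positive at all times.
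We take $s\to\infty$ and $\tau/s\to\infty$.

\begin{itemize}
\item For $0<\eta<1$ we have
$\psi=2\sqrt\eta\,\tau+(1+\eta)^2s/\sqrt\eta+O(s^2/\tau)$.
Equations~\eqref{Cas} and \eqref{Gas} become
\begin{align}
C&\simeq\left[\frac{(1+\eta)^2}{\eta}\,\frac s\tau\right]^{5/4}
\exp\left[-(1-\sqrt\eta)^2\Big(\tau-\frac{1+\eta}{\sqrt\eta}\,s\Big)
+O\Big(\frac{s^2}\tau\Big)\right],
\label{Cpos}\\
G&\simeq\frac{e^{-(1-\sqrt\eta)^2\tau}}{\sqrt{4\pi}\,\eta^{3/4}s^{1/4}\tau^{5/4}} .
\label{Gpos}
\end{align}
Both observables decay exponentially, at the rate $(1-\sqrt\eta)^2$.

\item For $\eta=0$ we have $W=I_0(2\sqrt{ts})$ and $a_1=1$, and
\begin{equation}
C\simeq\exp\Big[-\tau-2s+2\sqrt{s\tau}+O\big(\sqrt{s^3/\tau}\big)\Big],\qquad
G\simeq(\tau/s)^{1/4}e^{-\tau}.
\label{Czero}
\end{equation}

\item For $\eta=1$ we have $W=I_1(2(t+s))/(t+s)$. As $s\to\infty$,
Eq.~\eqref{hankel} gives, uniformly in $\tau\ge0$,
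\begin{equation}
C\simeq\left(\frac{2\sqrt{ts}}{t+s}\right)^{3/2},\qquad
G\simeq\Big(\frac ts\Big)^{3/4}e^{-2\tau}\,\frac{I_1(2\tau)}\tau .
\end{equation}
For $\tau/s\to\infty$ these are the aging laws $C\simeq2\sqrt2\,(s/\tau)^{3/4}$
and $G\simeq(4\pi)^{-1/2}(s\tau)^{-3/4}$ of~\cite{CD}.
\end{itemize}

\subsection{Regime $-1\le\eta<0$}

For $\eta=-1$ we have $\psi=2i\tau$ and $W(t,t)=1$. At every waiting time,
\begin{equation}
C=G=\frac{J_1(2\tau)}\tau
=\frac{\cos(2\tau-3\pi/4)+O(1/\tau)}{\sqrt\pi\,\tau^{3/2}}
\qquad(\tau\to\infty).
\end{equation}

For $-1<\eta<0$ and large $s$, Eq.~\eqref{Cas} shows that $C$ is positive for
$\tau\le(1-\kappa)\tau_*$ and oscillates in sign for $\tau\ge(1+\kappa)\tau_*$.
Since $\kappa$ is arbitrary, $\tau_*$ locates the onset of its oscillations to
leading order in $s$. For $s\to\infty$ and $\tau/s\to\infty$ we find
\begin{align}
C&=2\left[\frac{(1+\eta)^2}{|\eta|}\,\frac s\tau\right]^{5/4}
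e^{-(1-|\eta|)(2s+\tau)}\Big[\cos\Big(|\psi|-\frac{5\pi}4\Big)+o(1)\Big],\\
G&=\frac{e^{-(1-|\eta|)\tau}}{\sqrt\pi\,|\eta|^{3/4}s^{1/4}\tau^{5/4}}
\Big[\cos\Big(2\sqrt{|\eta|}\,\tau-\frac{3\pi}4\Big)+o(1)\Big],
\end{align}
where
\begin{equation}
|\psi|=2\sqrt{|\eta|}\,\tau-\frac{(1+\eta)^2}{\sqrt{|\eta|}}\,s
+O\Big(\frac{s^2}\tau\Big).
\label{phase}
\end{equation}
Both observables have asymptotic period $\pi/\sqrt{|\eta|}$ and damping rate
$1-|\eta|$. Only the phase of the correlation depends on the waiting time.

\section{Summary and discussion}
\label{summary}

For Gaussian elliptic couplings and an independent initial state, the
zero-temperature dynamics on bounded time intervals reduces, as $N\to\infty$, to
the chain $\dot a_k=a_{k-1}+\eta a_{k+1}$ with $a_0=0$. This picture explains the
shape of the formula of~\cite{MBO,SM}. The terms with $I_0$ and $I_2$ in
Eq.~\eqref{closed} are a scalar product over the whole line, and $R$ removes the
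contribution of the mirror image on the negative sites.

The exact formulas agree with those of~\cite{SM}. So do the long-time laws, with
three qualifications. First, the plateau is assigned there to the regime
$\tau/s\to0$. For $|\eta|<1$, Eq.~\eqref{plateau} shows that it requires
$\tau/\sqrt s\to0$. Second, the error terms in Eqs.~\eqref{Cpos}, \eqref{Czero}
and \eqref{phase} are omitted there. They affect neither the rates nor the period,
and they vanish when $\tau\gg s^2$, or $\tau\gg s^3$ if $\eta=0$. Third, the factor
$\eta^{-3/4}$ in Eq.~\eqref{Gpos} corrects the factor $\eta^{-1/4}$ in Eq.~(44)
of~\cite{SM}.

Our proof uses the Gaussian law through its invariance under rotations, and it
does not replace the results of~\cite{EKR} for more general matrices. It also
leaves aside times that grow with $N$, which would be needed to describe the
eventual departure of a finite system from the limiting dynamics.

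\section*{Appendix. Elementary bounds}
\addcontentsline{toc}{section}{Appendix. Elementary bounds}

\paragraph{Gaussian bounds.}
Section~\ref{limit} uses the standard estimates
\begin{equation}
\|b_k-1\|_p\le\frac kN+\frac K{\sqrt N},\qquad
\big\|\,\|D\|\,\big\|_p\le K\epsilon_N,\qquad
\sup_N\E\,e^{\lambda\|\bJ\|}<\infty\quad(\lambda>0).
\label{gauss}
\end{equation}
The first follows from $|b_k-1|\le|b_k^2-1|$ and from
$\|\chi^2_m-m\|_p\le K\sqrt m$, the usual moment bound for a sum of $m$ independent
copies of a centred variable. For the second, a union bound gives
\[
\mathbb{P}(\|D\|>r\epsilon_N)\le2N^{1-r^2/4}\le2^{2-r^2/4}\qquad(r\ge2).
\]
For the third, take a maximal $1/4$-separated subset of the unit sphere. By
comparison of volumes it has at most $9^N$ points. By maximality it is a
$1/4$-net, so $\|\bJ\|\le2\max f\cdot\bJ g$, with $f$ and $g$ in this set. Each
$f\cdot\bJ g$ is a centred Gaussian. Its variance is at most that of $g\cdot Af$,
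which is at most $2/N$ by Eq.~\eqref{cov}. Thus
\[
\mathbb{P}(\|\bJ\|>r)\le\min\big\{1,(81e^{-r^2/16})^N\big\}\le81e^{-r^2/16}.
\]

\paragraph{The image term.}
Section~\ref{results} uses $|R|\le K(ts)^{-3/2}e^{\re\psi}$ for fixed $|\eta|<1$
and $t\ge s\ge1$. For $\eta=0$ we have $R=0$. For $\eta>0$, insert
$0\le I_k(x)\le I_0(x)\le Kx^{-1/2}e^x$ in Eq.~\eqref{R}, and note that
$\psi\ge2\sqrt\eta\,(t+s)$ because $\psi^2=4\eta(t+s)^2+4(1-\eta)^2ts$.

For $\eta<0$ we need a bound on $J_k(x)$ for $x>0$. From $|J_k|\le1$ and
$J_{k+1}+J_{k-1}=(2k/x)J_k$, induction gives
$|J_k|\le\max(|J_0|,|J_1|)+k^2/x$. Together with Eq.~\eqref{hankel} and
$|J_k|\le1$, this implies
\[
|J_k(x)|\le Kx^{-1/2}+\min(1,k^2/x)\le(K+k)\,x^{-1/2}.
\]
The bound on $R$ follows, since $\sum_kk^4|\eta|^k$ converges and $\re\psi\ge0$.

\end{document}
```

Typesetting correction: the heading of section 3.1 should read `\subsection{Correlation and response at finite $N$}`.
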